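# How Many Projections Does Exact Unlearning Take? A Smoothed Analysis for SVMs and Hinge-Loss Linear-GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong and Mahdavi (2023) unlearn nodes from a linear graph neural network (GNN) with one orthogonal projection. This is cheap, but in general it does not reproduce retraining. For the hinge loss, a finite sequence of projections does. On support vector machines (SVMs) this sequence is the classical decremental algorithm, whose number of iterations Cong and Mahdavi note to be unknown.

We show that, after smoothing, this number depends only polylogarithmically on the number of samples. Take a linear SVM without intercept on $n$ points in the unit ball of $\mathbb R^d$, perturbed by Gaussian noise of standard deviation $\sigma\le(d\ln n)^{-1/2}$. Deleting a point chosen independently of the noise takes $\tilde O(d^{5/2}/\sigma^3)$ projections in expectation. Both $n$ and the regularization parameter enter only through logarithms.

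We then treat node dependency. Suppose that the representations of a hinge-loss linear-GNN carry noise $\sigma$ and that its objective has a standard Gaussian linear term. Then exact node deletion takes $\tilde O((1+\Delta/\sigma)d/\sigma^2)$ projections in expectation, where $\Delta$ is the $\ell_1$ change of the propagation matrix. The number of affected nodes does not appear.

## 1 Introduction

A user who withdraws their data is owed a model that no longer reflects it. The strongest guarantee is *exact unlearning*, which returns the parameters that retraining would produce. Graphs make this harder, because removing one node changes the representation of every node within $L$ hops.

Cong and Mahdavi (2023) proposed PROJECTOR, which projects the weights of a linear-GNN onto the span of the remaining node features. Its cost does not depend on the graph. However, once the remaining features span $\mathbb R^d$, the projection is the identity. In an appendix, they compare PROJECTOR with the exact SVM unlearning algorithm of Cauwenberghs and Poggio (2000). Their objection to that algorithm is that its number of iterations is unknown and may be very large. This comparison raises three questions.

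***Q1. Can projections unlearn exactly?*** For the hinge loss they can, if one projects with respect to the samples on the margin rather than all remaining samples. The set of such samples changes while the deleted data is withdrawn, and each change calls for a new projection (Section 3.2). Without a graph, this is the algorithm of Cauwenberghs and Poggio.

***Q2. Does the number of projections grow with the dataset?*** Each of the $n$ samples may cross the margin, and may do so many times. Under weak regularization, strong convexity says little about how far the solution moves. We prove that under Gaussian perturbation the expected number of projections is nevertheless polylogarithmic in $n$ and in $1/\lambda$, where $\lambda$ is the regularization parameter (Section 3.3).

***Q3. Does node dependency multiply this number?*** Replacing the affected nodes one at a time would multiply the bound by the size of an $L$-hop neighborhood. We show that, when all representations are moved together, the bound depends only on how far they move in total (Section 3.4).

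**Contributions.**

- We prove an $\tilde O(d^{5/2}/\sigma^3)$ bound on the expected number of iterations of the decremental algorithm for smoothed linear SVMs without intercept (Theorem 1). We assume nothing about separability, the margin, or the norm of the solution.
- We extend the analysis to node deletion in hinge-loss linear-GNNs whose representations are smoothed, and possibly correlated, and whose objective has a random linear term (Theorem 2). Without that term, the bound covers the part of the path on which a given fraction of the nodes violates the margin.
- We show that the graph quantity $\Delta$ in this bound is $O(L)$ on nearly regular graphs of any degree. With row normalization, it is $O(L)$ on average over the deleted node on every graph (Proposition 2).

These results count projections for requests that do not depend on the noise. They do not give sublinear running time, since finding the next projection may take a pass over the remaining data.

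## 2 Related work and backgrounds

**Exact unlearning.** Sharding retrains a part of the model (Bourtoule et al., 2021; Chen et al., 2022). For ridge regression on graphs, Gaur and Sharma (2026) obtain exact updates that are local to the affected multi-hop neighborhood. For SVMs, Laskov et al. (2006) study the convergence and implementation of the algorithm of Cauwenberghs and Poggio (2000). We know of no earlier bound on its number of iterations that is polylogarithmic in $n$ and $1/\lambda$.

**Approximate unlearning.** Guo et al. (2020) take a Newton step and hide its error behind a random linear term in the objective. Chien et al. (2022) and Yi and Wei (2025) carry this over to graphs. These methods need a smooth loss, and their error bounds grow polynomially in $1/\lambda$. Theorem 2 uses the same kind of linear term, but only to shorten the path. The output is exact.

**Solution paths.** Regularization paths can have exponentially many pieces, both for SVMs (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). Li and Singer (2018) prove a smoothed bound for the Lasso path that is polynomial in $n$, $d$ and $1/\sigma$. They suggest SVMs as a further application.

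**Smoothed analysis.** Spielman and Teng (2004) proved a polynomial smoothed bound for the shadow simplex method, and Vershynin (2009) made it polylogarithmic in the number of constraints. Theorem 1 is a counterpart of the latter result for unlearning. The bounds for linear programs do not apply here, because the objective is quadratic and any number of constraints may be violated.

We borrow four ideas:

- counting zeros by an integral (Kac, 1943);
- comparing a Gaussian density with nearby mass (Spielman and Teng, 2004; Dadush and Huiberts, 2018);
- controlling multipliers by randomness in the objective (Dadush and Hähnle, 2016; Bach and Huiberts, 2025);
- bounding condition numbers through the boundaries of convex sets (Blum and Dunagan, 2002; Dunagan et al., 2011).

## 3 Exact unlearning via projections

### 3.1 Backgrounds

Each training node has a label $y_i\in\{-1,+1\}$ and a representation $h_i\in\mathbb R^d$. For an SVM, $h_i$ is the feature vector $x_i$. For a linear-GNN, $h_i=[\Pi X]_i$, where $\Pi$ is a propagation matrix such as $P^L$. We call $a_i=y_ih_i$ a *row*. For $\lambda>0$ and $z\in\mathbb R^d$, define

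$$W(z)=\arg\min_w\ \frac\lambda2\|w\|^2+\sum_i(1-a_i^\top w)_+-z^\top w. \tag{1}$$

The trained model is $W(\xi)$, where $\xi=0$ for the ordinary objective. The *partition* of $w=W(z)$ consists of

$$\mathcal I=\{i:a_i^\top w<1\},\qquad \mathcal M=\{i:a_i^\top w=1\},\qquad \mathcal O=\{i:a_i^\top w>1\}.$$

We call the rows in $\mathcal I$ *violators*. The KKT conditions characterize $w$:

$$\lambda w=z+\sum_i\alpha_ia_i,\qquad \alpha_i=1\text{ on }\mathcal I,\quad \alpha_i\in[0,1]\text{ on }\mathcal M,\quad \alpha_i=0\text{ on }\mathcal O. \tag{2}$$

Throughout, $n\ge3$ is the number of samples or nodes, and $\ell=20\ln(nd(2+1/\lambda)/\sigma)$. The symbols $\tilde O$ and $\lesssim$ hide a factor $C\ell^C$. Here and below, $C$ denotes an absolute constant.

### 3.2 Unlearning along a path of projections

***Which projection is the right one?*** The following is a standard reading of Eq. 2.

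**Proposition 1.** *$W(z)$ is the orthogonal projection of $(z+\sum_{i\in\mathcal I}a_i)/\lambda$ onto the affine space $\{w:a_i^\top w=1\text{ for all }i\in\mathcal M\}$.*

Indeed, $W(z)$ lies in this space. By Eq. 2, it differs from the given point by a combination of the rows in $\mathcal M$.

***How is the right partition found?*** We deform the old problem into the new one and follow the solution. Let $h_i^u$ be the representation of node $i$ after node $v$ is deleted.

> **Algorithm 1.** *Input:* the trained model, its multipliers, and the node $v$.
>
> **Phase 1.** If $v$ is a training node, drop its row and set $z=\xi+\tau a_v$. Decrease $\tau$ from $\alpha_v$ to $0$.
>
> **Phase 2.** Set $a_i(t)=y_i((1-t)h_i+th_i^u)$ for each remaining training node. Increase $t$ from $0$ to $1$.
>
> In both phases, represent the solution by Proposition 1, and update the partition when it ceases to satisfy Eq. 2.

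By Eq. 2, Phase 1 starts at the trained model. Phase 2 ends at the unique minimizer of the new objective, so the output equals the model retrained with the same noise.

A *breakpoint* is an interior parameter value at which the partition is not locally constant. The breakpoints cut the path into *pieces*. One projection formula describes each piece, and we call the number of pieces the *number of projections*. The pieces are affine in Phase 1 and rational in Phase 2. For an SVM, Phase 2 is empty and Phase 1 is the decremental algorithm.

### 3.3 On the number of projections

**Assumption 1.** The labels are arbitrary, and $x_i=\bar x_i+\sigma g_i$. Here $\|\bar x_i\|\le1$, the $g_i$ are independent standard Gaussian vectors, and $0<\sigma\le(d\ln n)^{-1/2}$. The deleted sample is chosen independently of the noise.

Larger noise reduces to this range by rescaling the data and $\lambda$.

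**Theorem 1.** *Let Assumption 1 hold, with $h_i=x_i$ and $\xi=0$. For every $\lambda>0$, the expected number of projections of Algorithm 1 is*

$$\tilde O\big(d^{5/2}/\sigma^3\big).$$

*Almost surely, exactly one row changes its set at each breakpoint. Hence the bound also holds for the number of iterations of the decremental algorithm.*

The proof is in Appendix C. It rests on three estimates.

1. Along the direction $a_j$, the margin of row $j$ is monotone in $z$. A row that reaches the margin therefore stays in $\mathcal M$ while $z$ moves by $a_j$. Since $|\mathcal M|\le d$, a weighted rate of breakpoints, summed over all rows, is governed by $d$ rather than $n$.
2. Removing the weights costs a factor of about $\|w\|/\sigma$.
3. The expected norm of a smoothed SVM solution is $\tilde O(d^{3/2}/\sigma)$.

### 3.4 Toward node dependency

Let $\Pi$ and $\Pi^u$ be the propagation matrices before and after the deletion. Define

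$$\Delta=\sum_i\big\|[\Pi-\Pi^u]_i\big\|_1,$$

where the sum runs over the remaining training nodes.

**Assumption 2.** The graph, the labels and the deleted node do not depend on the noise. The rows of $\Pi$ and $\Pi^u$ have $\ell_1$ norm at most $1$, and $\|\bar x_i\|\le1$. One of the following holds.

(a) *Noisy features.* We have $x_i=\bar x_i+\sigma_0g_i$ with $\sigma_0\le(d\ln n)^{-1/2}$. The training rows of $\Pi$ have least singular value at least $\sigma/\sigma_0>0$. So do the remaining training rows of $(1-t)\Pi+t\Pi^u$, for every $t\in[0,1]$.

(b) *Noise added by the learner.* We have $x_i=\bar x_i$. The learner adds the same stored vector $\sigma g_i$ to $h_i$ and to $h_i^u$, where $0<\sigma\le(d\ln n)^{-1/2}$.

In case (b), the noise changes the expected loss of a fixed $w$ by at most $\sigma\|w\|$ per node.

**Theorem 2.** *Let Assumption 2 hold and let $\lambda>0$.*

*(i) If $\xi\sim N(0,s^2I)$ is independent of everything else and $\sigma\le s\le1$, the expected number of projections of Algorithm 1 is*

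$$\tilde O\Big(\Big(1+\frac\Delta\sigma\Big)\frac{d}{s\sigma^2}\Big).$$

*(ii) Let $\xi=0$ and $0<p\le1$. The expected number of breakpoints at which at least a fraction $p$ of the remaining training nodes are violators is $\tilde O((1+\Delta/\sigma)\,d/(p\sigma^3))$.*

The proof is in Appendix D. The next result shows that $\Delta$ can be small even when the deletion affects every node. Here $A$ and $D$ are the adjacency and degree matrices.

**Proposition 2.**

*(a) Let $P=D^{-1/2}AD^{-1/2}$ and let $L$ be even. Suppose that all degrees, before and after the deletion, lie in $[k,\rho k]$ for some $k\ge1$. Then $\Pi=(I+P^L)/(1+\sqrt\rho)$ meets the matrix conditions of Assumption 2(a) with $\sigma=\sigma_0/(1+\sqrt\rho)$, and $\Delta\le4\rho^3L$.*

*(b) Let $\Pi=(D^{-1}A)^L$ on any graph with a self-loop at every node. Then the average of $\Delta$ over all $n$ choices of the deleted node is at most $2L$.*

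The proof is in Appendix E. For example, combine part (b) with Assumption 2(b) and $s=1$. On every such graph, and for all features in the unit ball, a uniformly random node is then unlearned exactly with $\tilde O(Ld/\sigma^3)$ projections in expectation.

## 4 Conclusion

For smoothed linear SVMs, the expected number of projections in exact unlearning is polynomial in $d$ and $1/\sigma$, and polylogarithmic in $n$ and $1/\lambda$. For smoothed hinge-loss linear-GNNs with a perturbed objective, node dependency enters only through $\Delta$. We do not claim that the exponents are optimal. Intercepts, nonlinear kernels, adaptive requests, and the removal of $p$ from Theorem 2(ii) are not covered.

## References

- Bach and Huiberts (2025). Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
- Blum and Dunagan (2002). Smoothed analysis of the perceptron algorithm for linear programming. *SODA*.
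- Bourtoule et al. (2021). Machine unlearning. *IEEE S&P*.
- Cauwenberghs and Poggio (2000). Incremental and decremental support vector machine learning. *NIPS*.
- Chen et al. (2022). Graph unlearning. *CCS*.
- Chien, Pan and Milenkovic (2022). Certified graph unlearning. arXiv:2206.09140.
- Cong and Mahdavi (2023). Efficiently forgetting what you have learned in graph representation learning via projection. *AISTATS*.
- Dadush and Hähnle (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*
- Dadush and Huiberts (2018). A friendly smoothed analysis of the simplex method. *STOC*.
- Dunagan, Spielman and Teng (2011). Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Program.*
- Gärtner, Jaggi and Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*
- Gaur and Sharma (2026). Closed-form node classification with exact graph unlearning. arXiv:2605.25662.
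- Guo, Goldstein, Hannun and van der Maaten (2020). Certified data removal from machine learning models. *ICML*.
- Kac (1943). On the average number of real roots of a random algebraic equation. *Bull. AMS*.
- Laskov, Gehl, Krüger and Müller (2006). Incremental support vector learning: analysis, implementation and applications. *JMLR*.
- Li and Singer (2018). The well tempered Lasso. arXiv:1806.03190.
- Mairal and Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Matoušek (2002). *Lectures on Discrete Geometry*. Springer.
- Spielman and Teng (2004). Smoothed analysis of algorithms. *JACM*.
- Vershynin (2009). Beyond Hirsch conjecture. *SIAM J. Comput.*
- Yi and Wei (2025). Scalable and certifiable graph unlearning. *ICLR*.

## A Counting breakpoints

**Conventions.** Put $R=C\sqrt\ell$ with $C$ large. By Gaussian concentration, all features and rows have norm at most $R$, except with probability $n^{-C'd}e^{-2\ell}$, where $C'$ is as large as we wish. We call a quantity *negligible* if it is $\lesssim e^{-\ell}(nd(2+1/\lambda)/\sigma)^{10}$. Such a quantity is $\lesssim1$.

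Let $Q$ be the orthogonal projector onto $\operatorname{span}\{a_i:i\in\mathcal M\}^\perp$. We write $W_{-j}$ and $W_{-j,-k}$ for the map in Eq. 1 with the indicated rows removed. For $\beta\in\{0,1\}$, which we suppress in the notation, put

$$w_j=W_{-j}(z+\beta a_j),\qquad \phi_j=a_j^\top w_j.$$

Let $Q_j$ and $\mathcal M_j$ be the projector and the margin set of this reduced problem.

**(F1) Leaving out a row.** Comparing the KKT conditions of the full and reduced problems gives three facts.

- For $\beta=0$, we have $j\in\mathcal O$ if and only if $\phi_j>1$. In that case $W(z)=w_j$ and $Q=Q_j$.
- For $\beta=1$, we have $j\in\mathcal I$ if and only if $\phi_j<1$. In that case, again, $W(z)=w_j$ and $Q=Q_j$.
- If $\alpha\in[0,1]$ and $a_j^\top W_{-j}(z+\alpha a_j)=1$, then $W(z)=W_{-j}(z+\alpha a_j)$, and $j\in\mathcal M$ with multiplier $\alpha$.

**(F2) Regularity.** Rows with a joint density are almost surely in *general position*: any $d$ or fewer are linearly independent, and any $d+1$ are affinely independent. Then $|\mathcal M|\le d$ and the multipliers are unique.

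Fix a partition. In Eq. 2, $w$ ranges over an affine space of dimension $d-|\mathcal M|$. Hence the vectors $z$ for which $r$ multipliers on $\mathcal M$ lie in $\{0,1\}$ are covered by finitely many affine spaces of dimension $d-r$. In particular, for almost every $z$ all multipliers on $\mathcal M$ lie in $(0,1)$. The partition is then locally constant in $z$ and in the rows, and the Jacobian of $W$ is $Q/\lambda$.

The map $W$ is continuous and has finitely many affine pieces. It is the gradient of a convex conjugate, so $t\mapsto e^\top W(z+te)$ is nondecreasing for every $e$.

**(F3) A worst-case bound.** Let the rows and $z$ be affine in $t$, with the rows in general position at $t=0$. Then there are at most $n^{O(d)}$ breakpoints, and the solution is continuous and piecewise rational.

To see this, note first that general position fails only at the roots of $n^{O(d)}$ nonzero polynomials of degree $O(d)$. Next, each partition is a sign pattern of the polynomials $a_i(t)^\top w-1$ in the $d+1$ variables $(w,t)$. Any $m\ge k$ polynomials of degree at most $2$ in $k\ge2$ variables have at most $(100m/k)^k$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Fewer polynomials have at most $3^k$. So $n^{O(d)}$ partitions occur. For each of them, Eq. 2 amounts to $O(n)$ polynomial inequalities of degree $O(d)$ in $t$.

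It follows that the event on which some norm exceeds $R$ contributes $O(1)$ to every expected count.

**(F4) The counting integral.** For $0<\eta\le1/10$, let

$$\delta_\eta(x)=\frac{\mathbf 1\{|x-1|<\eta\}}{2\eta}.$$

A breakpoint has *type* $(j,0)$ if it is a boundary point of $\{t:j\in\mathcal O\}$, and type $(j,1)$ if it is a boundary point of $\{t:j\in\mathcal I\}$. Every breakpoint has at least one type.

At a breakpoint of type $(j,\beta)$, (F1) gives $\phi_j=1$, and $\phi_j\ne1$ on a one-sided neighborhood. For small $\eta$, this neighborhood contributes at least $1/2$ to $\int\delta_\eta(\phi_j)|\dot\phi_j|\,dt$. Thus, for every open set $U$ of parameter values,

$$\#\{\text{breakpoints of type }(j,\beta)\text{ in }U\}\le2\liminf_{\eta\to0}\int_U\delta_\eta(\phi_j)\,|\dot\phi_j|\,dt. \tag{3}$$

Finally, let $w\neq0$ be fixed and $a\sim N(\mu,\varsigma^2I)$. Then

$$\mathbb E\,\delta_\eta(a^\top w)\le\frac1{\varsigma\|w\|},\qquad \mathbb E\big[\delta_\eta(a^\top w)\mathbf 1\{\|a\|\le R\}\big]\le\frac{2R}\varsigma. \tag{4}$$

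The first inequality bounds the density of $a^\top w$. The second follows because its left side vanishes when $\|w\|<1/(2R)$.

## B Four estimates

**Lemma 1.** *Let $Y\sim N(\mu,\varsigma^2)$ have density $f$. Let $J$ be an interval of length $\epsilon\le\varsigma/\sqrt\ell$, and let $x$ be within distance $\epsilon$ of $J$. Then*

$$f(x)\le\frac C\epsilon\Pr(Y\in J)+\frac{e^{-\ell}}\varsigma.$$

*Proof.* If $|x-\mu|>\varsigma\sqrt{2\ell}$, then $f(x)\le e^{-\ell}/\varsigma$. Otherwise, every $x'\in J$ has $|x'-x|\le2\epsilon$, so $\ln(f(x)/f(x'))\le2\sqrt2+2$. ∎

**Lemma 2.** *Fix rows in general position and put $r=2+\max_i\|a_i\|$. Let $z\sim N(\bar z,s^2I)$ with $s\le2$. Let $\psi:\mathbb R^d\to[0,B]$ be continuous and let $b\in\mathbb R\cup\{\infty\}$. For $\beta\in\{0,1\}$,*

$$\limsup_{\eta\to0}\sum_j\mathbb E\Big[\delta_\eta(\phi_j)\frac{\|Q_ja_j\|^2}\lambda\psi(w_j)\mathbf 1\{z^\top w_j\le b\}\Big]\lesssim\frac rs\Big(d\,\mathbb E\big[\psi(W(z))\mathbf 1\{z^\top W(z)\le b+s\}\big]+nBe^{-\ell}\Big).$$

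*For each $\eta$ the sum is at most $nrB/s$, so the inequality can be averaged over random rows.*

*Proof.* Fix $j$ and write $z=z_\perp+ta_j$ with $z_\perp\perp a_j$. Condition on $z_\perp$. Then $t$ is Gaussian with standard deviation $s/\|a_j\|$; let $f$ be its density.

By (F2), the function $\varphi(t)=a_j^\top W_{-j}(z_\perp+ta_j)$ is nondecreasing and piecewise affine. We have $\phi_j=\varphi(t+\beta)$, and $\|Q_ja_j\|^2/\lambda=\varphi'(t+\beta)$ almost surely. The measure $\delta_\eta(\varphi)\varphi'\,dt$ has mass at most $1$, which gives the last claim.

If $\varphi$ never equals $1$, this measure vanishes for small $\eta$. Otherwise $\varphi$ equals $1$ at a single point $t^*$, since by (F1) an interval of such points would contradict the uniqueness of the multipliers. The measure then concentrates at $t^*$. Put

$$w^*=W_{-j}(z_\perp+t^*a_j),\qquad z^*=z_\perp+(t^*-\beta)a_j.$$

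The conditional upper limit of the $j$-th term is at most $f(t^*-\beta)\,\psi(w^*)\,\mathbf 1\{z^{*\top}w^*\le b\}$.

Let $J\subset[t^*-1,t^*]$ be the interval of length $\epsilon=s/(r\sqrt\ell)$ that has $t^*-\beta$ as an endpoint. For $t\in J$, (F1) gives $W(z)=w^*$ and $j\in\mathcal M$. Also $|z^\top w^*-z^{*\top}w^*|\le\epsilon\le s$, because $a_j^\top w^*=1$. By Lemma 1, the upper limit is at most

$$\frac C\epsilon\,\mathbb E\big[\mathbf 1\{j\in\mathcal M\}\,\psi(W(z))\,\mathbf 1\{z^\top W(z)\le b+s\}\,\big|\,z_\perp\big]+\frac{rBe^{-\ell}}s.$$

Average over $z_\perp$ by the reverse Fatou lemma, sum over $j$, and use $|\mathcal M|\le d$. ∎

**Lemma 3.** *Fix a vector $w$ and an orthogonal projector $Q$. Let $a\sim N(\mu,\varsigma^2I)$ with $\varsigma\le R$. If $f\ge0$ vanishes outside $[0.9,1.1]$, then*

$$\mathbb E\big[f(a^\top w)\,\|Qa\|\,\mathbf 1\{\|a\|\le R\}\big]\le\frac{4R\|w\|}\varsigma\,\mathbb E\big[f(a^\top w)\,\|Qa\|^2\big].$$

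*Proof.* We may assume $Q\ne0$ and $\|w\|\ge0.9/R$, since otherwise the left side is zero. Put $\theta=1/\|w\|$. Take a unit vector $e$ in the range of $Q$, so that $\|Qa\|\ge|e^\top a|$. Write $e=c\,\theta w+e_\perp$ with $e_\perp\perp w$.

Suppose that $\|e_\perp\|\le\theta/(4R)$. Then $|c|\ge0.96$. Wherever the left integrand is nonzero,

$$|e^\top a|\ge0.96\cdot0.9\,\theta-\theta/4\ge\theta/2,$$

and so $\|Qa\|\le2\|w\|\|Qa\|^2$ there.

Suppose instead that $\|e_\perp\|>\theta/(4R)$. Given $a^\top w$, the variance of $e^\top a$ is $\varsigma^2\|e_\perp\|^2$. Hence $m=\mathbb E[\|Qa\|^2\mid a^\top w]\ge(\varsigma\theta/(4R))^2$, and

$$\mathbb E[\|Qa\|\mid a^\top w]\le\sqrt m\le\frac{4Rm}{\varsigma\theta}.\qquad∎$$

The next lemma says that a solution of large norm has few support vectors. Put

$$h=\frac\sigma{10\sqrt\ell},\qquad T(w)=\#\{i:a_i^\top w\le2h\|w\|\}.$$

**Lemma 4.** *There is a number $K$ with $2/h\le K\lesssim1/\sigma$ such that the following holds. Take at most $n$ independent rows $a_i\sim N(\bar a_i,\sigma^2I)$. Except on an event of probability $e^{-\ell}$ determined by the rows, if all $\|a_i\|\le R$, then every $z$ for which $w=W(z)$ has $\|w\|\ge K$ satisfies*

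$$T(w)\lesssim d+\frac{(z^\top w)_+}{\sigma\|w\|}.$$

*Proof.* For a unit vector $u$, let $S(u)=\#\{i:|a_i^\top u|\le2h\}$ and $V(u)=\#\{i:a_i^\top u\le-h\}$.

Take an $(h/R)$-net of the unit sphere with at most $e^{Cd\ell}$ points. At a net point $u'$, let $S'=\#\{i:|a_i^\top u'|\le3h\}$ and $V'=\#\{i:a_i^\top u'\le-2h\}$. Lemma 1 with $J=[-7h,-2h]$ gives $\mathbb ES'\le C\,\mathbb EV'+1$. By Chernoff bounds and a union bound, with probability at least $1-e^{-\ell}$ all net points satisfy

$$S'\le2\,\mathbb ES'+Cd\ell,\qquad V'\ge\tfrac12\mathbb EV'-Cd\ell.$$

If all $\|a_i\|\le R$ and $u'$ is the net point nearest to $u$, then $S(u)\le S'$ and $V'\le V(u)$. So, for an absolute constant $C_1\ge1$,

$$S(u)\le C_1(V(u)+d\ell)\quad\text{for all unit }u.$$

Set $K=2C_1/h$ and $u=w/\|w\|$. A row with $\alpha_i>0$ has $a_i^\top u\le1/K\le2h$, and a row counted by $V(u)$ has $\alpha_i=1$. The inner product of Eq. 2 with $u$ therefore gives

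$$0\le\lambda\|w\|\le z^\top u+S(u)/K-hV(u).$$

Together, the last two displays yield $V(u)\le d\ell+2z^\top u/h$. The claim follows from $T(w)\le S(u)+V(u)$. ∎

## C Proof of Theorem 1

Let $a_n$ be the deleted row. In this section, $W$ refers to the rows $a_1,\dots,a_{n-1}$.

### C.1 The norm of the solution

For $\tau\in(0,1]$, let $w^\tau$ be the minimizer and $F$ the minimum value of

$$\frac\lambda2\|w\|^2+\sum_{i\le n}c_i(b_i-a_i^\top w)_+,$$

where $b_i=c_i=1$ for $i<n$, $b_n=2$ and $c_n=\tau$. By the KKT conditions, $W(\tau a_n)=w^\tau$ whenever $a_n^\top W(\tau a_n)\le2$.

**Lemma 5.** *Under Assumption 1, $\mathbb E\|w^\tau\|\lesssim d^{3/2}/\sigma$.*

*Proof.* Write $w=w^\tau$. The dual problem maximizes

$$\mathcal D(\alpha)=\sum_i\alpha_ib_i-\frac1{2\lambda}\Big\|\sum_i\alpha_ia_i\Big\|^2\quad\text{over }0\le\alpha_i\le c_i.$$

Its solution is almost surely unique, and $\lambda w=\sum_i\alpha_ia_i$. Since $F=\sum_i\alpha_ib_i-\lambda\|w\|^2/2$ and $F\ge\lambda\|w\|^2/2$, we have

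$$F\le\sum_i\alpha_ib_i\le2F. \tag{5}$$

*Step 1: a large norm forces a small value.* Suppose that $\|w\|\ge K$, that all rows have norm at most $R$, and that the exceptional event of Lemma 4 does not occur. We have $w=W(\alpha_na_n)$ and $\alpha_na_n^\top w\le2$, so $T(w)\lesssim d$. Every $i<n$ with $\alpha_i>0$ is counted by $T(w)$. By Eq. 5, $F\le m$ for a deterministic $m$ with $1\le m\lesssim d$.

Also $F\ge m_0=\min\{1/2,\lambda/(8R^2)\}$. Indeed, either $\|w\|\ge1/(2R)$, or the first row has loss at least $1/2$.

Comparison with the zero vector gives $\|w\|^2\le2(n+1)/\lambda$, so the exceptional events contribute a negligible amount. Hence

$$\mathbb E\|w\|\lesssim K+\mathbb E\big[\|w\|\,\mathbf 1\{m_0\le F\le m\}\big].$$

*Step 2: the norm as a gradient.* Let $G$ be the logarithm of $F$, after $F$ is clipped to $[m_0/2,2m]$. This is a locally Lipschitz function of the rows. The saddle point $(w,\alpha)$ is almost surely unique, so the envelope theorem gives $\nabla_{a_j}F=-\alpha_jw$. By Eq. 5, $\sum_j\alpha_j\ge F/2$. Therefore

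$$\|w\|\,\mathbf 1\{m_0\le F\le m\}\le2\sum_j\|\nabla_{a_j}G\|.$$

*Step 3: one row.* Fix $j$ and condition on the other rows. Let $\Psi$ be the objective without row $j$, with minimizer $w_{-j}$ and minimum $F_{-j}$. For every $x$,

$$\{a_j:F\ge x\}=\bigcap_{w'}\big\{a_j:c_j(b_j-a_j^\top w')_+\ge x-\Psi(w')\big\}.$$

Each set on the right is a halfspace, the whole space, or empty. So the superlevel sets of $F$ are convex. Thus $G$ is unimodal on every line, with total variation at most $2\ln(4m/m_0)\lesssim1$.

The function $G$ is constant outside $H_j=\{a_j:a_j^\top w_{-j}\le b_j\}$, and it is constant everywhere if $F_{-j}\ge2m$. A line meets $H_j$ in a half-line, in the whole line, or not at all. By Lemma 1, the conditional density of $a_j$ at any point of this intersection is $\lesssim(\pi+e^{-\ell})/\sigma$, where $\pi$ is the conditional probability of the intersection.

As in (F1), $a_j\in H_j$ if and only if $a_j^\top w\le b_j$. Put

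$$\mathcal S=\{j:a_j^\top w\le b_j\text{ and }F_{-j}<2m\}.$$

Integrating along the lines parallel to a unit vector $e$, we get

$$\mathbb E|e^\top\nabla_{a_j}G|\lesssim\frac{\Pr(j\in\mathcal S)+e^{-\ell}}\sigma.$$

For a uniformly random $e$, we have $\|x\|\le C\sqrt d\,\mathbb E_e|e^\top x|$ for every $x$. Therefore

$$\sum_j\mathbb E\|\nabla_{a_j}G\|\lesssim\frac{\sqrt d}\sigma\big(\mathbb E|\mathcal S|+1\big).$$

*Step 4: $|\mathcal S|\le4m+d+2$.* Suppose first that $F\le2m$. By Eq. 5, at most $4m$ of the first $n-1$ rows are violators, and at most $d$ lie on the margin. This gives the claim.

Suppose next that $F>2m$, and put $\gamma=2m/F$. Since $\mathcal D$ is concave and vanishes at $0$, we have $\mathcal D(\gamma\alpha)\ge2m$. Consider the polytope of dual feasible $\alpha'$ with

$$\sum_i\alpha'_ia_i=\gamma\sum_i\alpha_ia_i,\qquad \sum_i\alpha'_ib_i=\gamma\sum_i\alpha_ib_i\le4m.$$

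A vertex $\alpha'$ of this polytope has at most $d+1$ coordinates strictly between their bounds. Its support therefore has size at most $4m+d+2$, and $\mathcal D(\alpha')\ge2m$. For $j$ outside this support, weak duality gives $F_{-j}\ge2m$, so $j\notin\mathcal S$.

The four steps give $\mathbb E\|w\|\lesssim1/\sigma+d^{3/2}/\sigma$. ∎

### C.2 The number of breakpoints

The path is $W(\tau a_n)$ for $0\le\tau\le\alpha_n$, where $\alpha_n$ is now the multiplier in the trained SVM. For $\tau<\alpha_n$ we have $a_n^\top W(\tau a_n)<1$. Indeed, monotonicity shows that this number is at most $1$, and by (F1) equality would give the trained SVM a second multiplier.

A row that changes its set at a breakpoint lies in $\mathcal M$ with multiplier $0$ or $1$. By (F2), the vectors $z$ with two such rows lie in finitely many affine spaces of dimension $d-2$. Almost surely the ray $\{\tau a_n:\tau>0\}$ misses these spaces. This proves the second statement of the theorem.

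**Reduction.** Call a breakpoint *charged* if, for some $j$, it has type $(j,0)$, or it has type $(j,1)$ and some other row is a violator there.

At an uncharged breakpoint, some row $j$ is a violator on an adjacent piece. On this piece $1-a_j^\top w$ is affine and positive, and it tends to zero at the breakpoint. So it is positive at the other end of the piece. That end is either a charged breakpoint or an end of the path. Hence there are at most $2N+2$ uncharged breakpoints, where $N$ is the number of charged ones.

**The rate.** Take $z=\tau a_n$, so that $\dot\phi_j=a_j^\top Q_ja_n/\lambda$. Let $\mathcal I_j$ be the set of violators in the reduced problem that defines $w_j$. Put $\chi_j=1$ if $\beta=0$, and $\chi_j=\mathbf 1\{\mathcal I_j\ne\emptyset\}$ if $\beta=1$. By (F3), Eq. 3 and Fatou's lemma,

$$\mathbb EN\lesssim1+\liminf_{\eta\to0}\int_0^1\nu_\eta(\tau)\,d\tau,$$

where

$$\nu_\eta(\tau)=\sum_{j,\beta}\mathbb E\Big[\delta_\eta(\phi_j)\frac{\|Q_ja_j\|}\lambda\,\chi_j\,\mathbf 1\{a_n^\top w_j\le1,\ \|a_j\|\le R\}\Big].$$

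For $\beta=0$, condition on everything except $a_j$. This fixes $w_j$ and $Q_j$, so Lemma 3 applies.

For $\beta=1$, the vector $w_j$ depends on $a_j$, so we use the noise of another violator. Write

$$\chi_j=\sum_{k\ne j}\frac{\mathbf 1\{k\in\mathcal I_j\}}{|\mathcal I_j|}.$$

In the $k$-th term, condition on $q=a_j+a_k$ and on all rows other than $j$ and $k$, including $a_n$. Then $a_j$ is Gaussian with covariance $\sigma^2I/2$. The vector $w'=W_{-j,-k}(\tau a_n+q)$ and its projector $Q'$ are fixed.

By (F1), $k\in\mathcal I_j$ if and only if $(q-a_j)^\top w'<1$. In that case $w_j=w'$, $Q_j=Q'$, and $|\mathcal I_j|$ is determined by the conditioning. So $\delta_\eta(\phi_j)\mathbf 1\{k\in\mathcal I_j\}/|\mathcal I_j|$ is a function of $a_j^\top w'$, and Lemma 3 applies again. The weights sum to at most $1$ over $k$. In both cases we obtain

$$\nu_\eta(\tau)\lesssim\frac1\sigma\sum_{j,\beta}\mathbb E\Big[\delta_\eta(\phi_j)\frac{\|Q_ja_j\|^2}\lambda\,\|w_j\|\,\mathbf 1\{z^\top w_j\le\tau\}\Big].$$

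Wherever this integrand is nonzero, the inner product of Eq. 2 with $w_j$ gives $\lambda\|w_j\|^2\le2n$. Apply Lemma 2 with

$$s=\tau\sigma,\qquad b=\tau,\qquad \psi(w)=\min\{\|w\|,\sqrt{2n/\lambda}\}.$$

The event $z^\top W(z)\le b+s$ implies $a_n^\top W(z)\le2$, and so $W(z)=w^\tau$. The event $r>2+R$ contributes a negligible amount to $\mathbb E[r\,\psi(W(z))]$. By Lemma 5,

$$\limsup_{\eta\to0}\nu_\eta(\tau)\lesssim\frac1\sigma\cdot\frac d{\tau\sigma}\big(\mathbb E\|w^\tau\|+1\big)\lesssim\frac{d^{5/2}}{\tau\sigma^3}.$$

The same conditioning, with Eq. 4 in place of Lemma 3, gives $\nu_\eta(\tau)\lesssim n^2/(\lambda\sigma)$ for all $\eta$ and $\tau$. This lets us take the upper limit inside the integral. It also makes the range $\tau<e^{-\ell}$ negligible. Since $\int_{e^{-\ell}}^1d\tau/\tau=\ell$, we conclude that $\mathbb EN\lesssim d^{5/2}/\sigma^3$. ∎

## D Proof of Theorem 2

Call a family of at most $n$ rows and a vector $z$ *$(\sigma,s)$-smoothed* if two conditions hold:

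- its law is a mixture of laws under which the vectors are independent Gaussians, with covariance $\sigma^2I$ for each row and $s^2I$ for $z$;
- $\mathbb E\max_i\|a_i\|\lesssim1$.

In this section, all conditioning includes the mixing variable. Recall that $d\le1/\sigma^2$.

We will use one Gaussian fact repeatedly. Let $s\ge\sigma$ and $\alpha\in[0,1]$. Given $z+\alpha a_j$ and the other rows, $a_j$ is Gaussian with covariance $\varsigma^2I$, where

$$\varsigma^2=\frac{\sigma^2s^2}{s^2+\alpha^2\sigma^2}\in[\sigma^2/2,\ \sigma^2]. \tag{6}$$

### D.1 The rate at a fixed parameter

A linear term can make $\|W(z)\|$ as large as $1/\lambda$, so Lemma 5 is not available. We treat solutions of large norm separately.

**Lemma 6.** *Let the rows and $z$ be $(\sigma,s)$-smoothed with $\sigma\le s\le2$. Let $\mathcal G$ be the event that all $\|a_i\|\le R$ and $\|z\|\le Z$, where $Z\lesssim1/\sigma$. For $\beta\in\{0,1\}$,*

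$$\limsup_{\eta\to0}\sum_j\mathbb E\Big[\delta_\eta(\phi_j)\frac{\|Q_ja_j\|}\lambda\mathbf 1_{\mathcal G}\Big]\lesssim\frac d{s\sigma^2}.$$

*For each $\eta$ the sum is $\lesssim n/(\lambda\sigma)$.*

*Proof.* In the $j$-th term, condition on $z+\beta a_j$ and on the other rows. This fixes $w_j$ and $Q_j$. The last claim follows from Eqs. 4 and 6.

On $\|w_j\|\le K$, apply Lemma 3, and then Lemma 2 with $\psi=1$ and $b=\infty$. The contribution is $\lesssim(K/\sigma)(d/s)\lesssim d/(s\sigma^2)$.

On $\|w_j\|>K$, use the inequality

$$\|Q_ja_j\|\le\|Q_ja_j\|^2/\sigma^2+\sigma^2\operatorname{tr}Q_j.$$

By Lemma 2, the first term contributes $\lesssim d/(s\sigma^2)$. It remains to bound $\sigma^2S$, where

$$S=\sum_j\mathbb E\Big[\delta_\eta(\phi_j)\frac{\operatorname{tr}Q_j}\lambda\mathbf 1\{\|w_j\|>K\}\mathbf 1_{\mathcal G}\Big].$$

On $\mathcal G$, Eq. 2 gives $\|w_j\|\le B$ for some $B\lesssim n/(\lambda\sigma)$. Let $T_{-j}$ denote the count $T$ over the rows other than $j$. Lemma 4, applied to these rows, gives $T_{-j}(w_j)\le m$ for some $m\lesssim1/\sigma^2$. By Eq. 4, the exceptional event of that lemma contributes a negligible amount. We may therefore replace $\mathbf 1_{\mathcal G}$ by $\mathbf 1\{\|w_j\|\le B,\ T_{-j}(w_j)\le m\}$, which the conditioning fixes.

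Put $\theta=1/\|w_j\|\le h/2$ and $u=\theta w_j$. Let $J=(\theta,\theta+h)$ if $\beta=0$, and $J=(\theta-h,\theta)$ if $\beta=1$. The conditional mean of $\delta_\eta(\phi_j)$ is $\theta$ times an average of the density of $a_j^\top u$ over points within $\eta\theta$ of $\theta$. By Lemma 1, this mean is

$$\lesssim\frac\theta\sigma\big(\Pr(a_j^\top u\in J)+e^{-\ell}\big),$$

where the probability is conditional.

If $a_j^\top u\in J$, then (F1) gives $W(z)=w_j$ and $Q=Q_j$. Moreover, $j$ is then one of the rows counted by $T(W(z))$, and there are at most $m+1$ of them. Summing over $j$,

$$S\lesssim1+\frac m\sigma\,\mathbb E\Big[\frac{\operatorname{tr}Q}{\lambda\|W(z)\|}\mathbf 1\{K<\|W(z)\|\le B\}\Big].$$

By (F2), $\operatorname{tr}Q/\lambda=\sum_{k\le d}\partial W_k/\partial z_k$, and the coordinate $W_k$ is nondecreasing in $z_k$. The density of $z_k$ is at most $1/s$. So the last expectation is at most

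$$\frac ds\int_{-B}^B\frac{dx}{\max\{K,|x|\}}\lesssim\frac ds.$$

Thus $\sigma^2S\lesssim d/(s\sigma)$, which completes the proof. ∎

### D.2 Moving rows

**Proposition 3.** *Let the rows $a_i(t)$ and the vector $z(t)$ be random affine functions of $t\in[0,1]$. Suppose that they are $(\sigma,s)$-smoothed for each $t$, with $\sigma\le s\le1$. Suppose also that there are constants $\kappa_i\geq 0$ such that, except with probability $n^{-C'd}$ for a large constant $C'$,*

$$\|a_i(t)\|\le R,\quad\|z(t)\|\lesssim1/\sigma,\quad\|\dot z\|\lesssim1,\quad\|\dot a_i\|\lesssim\kappa_i\qquad\text{for all }i,t.$$

*Then the expected number of breakpoints is $\lesssim(1+\kappa/\sigma)\,d/(s\sigma^2)$, where $\kappa=\sum_i\kappa_i$.*

*Proof.* By (F3), we may restrict to the event $\mathcal E$ on which the displayed bounds hold. By Eq. 3, it suffices to bound $\sum_j\mathbb E[\delta_\eta(\phi_j)|\dot\phi_j|\mathbf 1_{\mathcal E}]$ at a fixed $t$ and $\beta$, as $\eta\to0$. The uniform bound in Lemma 6 justifies every exchange of this limit with an integral below.

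Almost surely the partition of $w_j$ is locally constant in $t$. Differentiating Eq. 2 gives

$$\lambda Q_j\dot w_j=Q_j\Big(\dot z+\beta\dot a_j+\sum_{i\ne j}\alpha_i\dot a_i\Big).$$

Differentiating the margin equations gives $a_i^\top\dot w_j=-\dot a_i^\top w_j$ for $i\in\mathcal M_j$.

Write $(I-Q_j)a_j=\sum_{i\in\mathcal M_j}\gamma_ia_i$. Let $Q_{ij}$ be the projector onto the orthogonal complement of the rows in $\mathcal M_j\setminus\{i\}$. Taking the inner product with $Q_{ij}a_i$ shows that $\gamma_i=a_j^\top Q_{ij}a_i/\|Q_{ij}a_i\|^2$. Hence, on $\mathcal E$,

$$|\dot\phi_j|\lesssim\kappa_j\|w_j\|+(1+\kappa)\frac{\|Q_ja_j\|}\lambda+\sum_{i\in\mathcal M_j}\kappa_i\|w_j\|\frac{\|Q_{ij}a_j\|}{\|Q_{ij}a_i\|}. \tag{7}$$

By Eqs. 4 and 6, the first term contributes $\lesssim\kappa/\sigma$ in total. By Lemma 6, the second contributes $\lesssim(1+\kappa)d/(s\sigma^2)$.

For the third term, fix $i\ne j$. For $\alpha\in[0,1]$, let

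$$w^\alpha=W_{-i,-j}(z+\alpha a_i+\beta a_j),$$

and let $Q^\alpha$ be its projector. If $i\in\mathcal M_j$, its multiplier $\alpha_i$ almost surely lies in $(0,1)$. At $\alpha=\alpha_i$ we have $w^\alpha=w_j$. Near this value, $Q^\alpha=Q_{ij}$, and $a_i^\top w^\alpha$ crosses $1$ with slope $\|Q_{ij}a_i\|^2/\lambda>0$. Since $\delta_\eta$ is lower semicontinuous,

$$\mathbf 1\{i\in\mathcal M_j\}\,\delta_\eta(\phi_j)\,\|w_j\|\frac{\|Q_{ij}a_j\|}{\|Q_{ij}a_i\|}\le\liminf_{\eta'\to0}\int_0^1\delta_{\eta'}(a_i^\top w^\alpha)\,\|w^\alpha\|\,\|Q^\alpha a_i\|\;\delta_\eta(a_j^\top w^\alpha)\frac{\|Q^\alpha a_j\|}\lambda\,d\alpha.$$

Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and apply Fatou's lemma. Bound $\|Q^\alpha a_i\|$ by $R$. Then enlarge $\mathcal E$ to the event that the rows other than $i$ have norm at most $R$ and $\|z+\alpha a_i\|\lesssim1/\sigma$.

Now condition on $z+\alpha a_i$ and on the rows other than $i$. The only factor that remains random is $\delta_{\eta'}(a_i^\top w^\alpha)$. By Eqs. 4 and 6, its conditional mean times $\|w^\alpha\|$ is at most $\sqrt2/\sigma$.

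After summing over $j\neq i$, what remains is the sum in Lemma 6, taken for the rows other than $i$ and the vector $z+\alpha a_i$. This family is $(\sigma,s')$-smoothed with $s\le s'\le2$. So the third term of Eq. 7 contributes $\lesssim(\kappa/\sigma)\,d/(s\sigma^2)$. ∎

### D.3 Application to the graph

Put $\kappa_i=\|[\Pi-\Pi^u]_i\|_1\le2$. In Phase 2 we have $\|\dot a_i\|\le\kappa_i\max_k\|x_k\|$ and $\dot z=0$. In Phase 1, which we extend to all $\tau\in[0,1]$, the rows are constant and $\dot z=a_v$. Gaussian concentration gives $\|\xi\|\lesssim\sqrt{d\ln n}\le1/\sigma$ with the required probability. So the norm conditions of Proposition 3 hold in both phases.

Under either part of Assumption 2, at each parameter value the matrix of rows has independent Gaussian columns with a common covariance $\succeq\sigma^2I$. In Phase 1 this includes the row $a_v$. Such a matrix has the law of a Gaussian matrix plus $\sigma$ times an independent standard Gaussian matrix. Take the first summand as the mixing variable, together with $a_v$ in Phase 1. The family is then $(\sigma,s)$-smoothed, and Proposition 3 gives part (i).

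For part (ii), fix a remaining training row $k$. Consider the path on which this row is dropped and $a_k(t)$ is added to $z(t)$. This family is $(\sigma,\sigma)$-smoothed and meets the norm conditions. Its number of breakpoints $N_k$ therefore satisfies $\mathbb EN_k\lesssim(1+\Delta/\sigma)d/\sigma^3$.

By (F1), this path agrees with the true path near every parameter value at which $k$ is a violator. So the sum of $|\mathcal I|$ over the true breakpoints is at most $\sum_kN_k$. Dividing by $p$ times the number of remaining training rows gives part (ii). ∎

## E Proof of Proposition 2

**(a)** Let $P_u$ be the normalized adjacency matrix after the deletion, padded with a zero row and column. Since $P^m=D^{1/2}(D^{-1}A)^mD^{-1/2}$ is symmetric, all its row and column sums are at most $\sqrt\rho$. The same holds for $P_u^m$. This gives the $\ell_1$ condition.

For even $L$ we have $I+(1-t)P^L+tP_u^L\succeq I$. Every subset of the rows of this matrix therefore has least singular value at least $1$. This gives the singular value condition.

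The row and column of the deleted node contain at most $2\rho k$ nonzero entries, each at most $1/k$. At most $2\rho^2k^2$ other entries change, each by at most $1/k^2$. So the entrywise $\ell_1$ norm of $P-P_u$ is at most $4\rho^2$. The identity

$$P^L-P_u^L=\sum_{m=0}^{L-1}P^m(P-P_u)P_u^{L-1-m}$$

now gives $\Delta\le4\rho^3L$.

**(b)** Row $i$ of $\Pi$ is the law of an $L$-step random walk from $i$. We can couple the walks before and after the deletion so that they agree until the first walk visits $v$. Hence $\|[\Pi-\Pi^u]_i\|_1$ is at most twice the probability of such a visit. A walk visits at most $L$ nodes other than its start. Summing over $i$ and over $v\ne i$ shows that the values of $\Delta$ add up to at most $2Ln$. ∎
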